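# Sharp convergence rates of iterated optimal stopping for systems of variational inequalities with interconnected obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite horizon switching systems are usually solved by an increasing sequence of optimal stopping problems. We determine how fast this scheme converges when the switching costs are superharmonic but not bounded away from zero. For a non-degenerate diffusion and payoffs of smoothness $\alpha$, the error after $n$ steps is $O(n^{-\min(\alpha,4)/2})$, uniformly in the costs, and the exponent is optimal. For $\alpha\le2$ the diffusion may degenerate and the generators may be interconnected. For two modes and $\alpha>4$, the worst error over all costs is $(W(x)+o(1))/n^2$, where $W$ solves a sublinear elliptic equation whose source is carried by the surface on which the two payoffs agree.

## 1 Introduction

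Let $\mathcal I=\{1,\dots,m\}$ and $r>0$. We are concerned with the system
$$\min\Big\{v^i-\max_{j\ne i}(v^j-g_{ij}),\; rv^i-\mathcal Lv^i-f_i(x,v^1,\dots,v^m)\Big\}=0,\qquad i\in\mathcal I,\ x\in\mathbb R^k,\tag{1.1}$$
where $\mathcal L=\frac12\mathrm{Tr}(\sigma\sigma^\top D^2)+b\cdot\nabla$ is the generator of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x.\tag{1.2}$$
El Asri, Fakhouri and Ourkiya [8] construct its solution as the increasing limit of a sequence of reflected BSDEs. In analytic form their scheme reads
$$\min\Big\{v^{i,n}-\max_{j\ne i}(v^{j,n-1}-g_{ij}),\; rv^{i,n}-\mathcal Lv^{i,n}-F_i^n\Big\}=0,\tag{1.3}$$
where $F^n_i=f_i(\cdot,v^{1,n-1},\dots,v^{i,n},\dots,v^{m,n-1})$. Finite horizon versions appear in [4, 7, 12].

To interpret it, consider a plant that earns $f_i(X_t)$ per unit time in mode $i$ and pays $g_{ij}(X_t)$ to pass to mode $j$. Then $v^i$ is the value of the plant, and $v^{i,n+1}$ is its value when at most $n$ switches are allowed. The error of the scheme is thus the loss caused by a limited number of switches.

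As noted in [8], the usual estimates on the number of optimal switches are lost when the costs have no positive lower bound. On the other hand, the hypotheses of [8] include the condition $\mathcal Lg_{ij}\le0$. We ask whether this condition alone gives a rate of convergence. Our main result (Theorem 4.1) is that it does. For payoffs of class $\mathcal C^\alpha$,
$$0\le v^i-v^{i,n}\le C\,n^{-\min(\alpha,4)/2},\tag{1.4}$$
with $C$ independent of the costs. No assumption is made on the sets where two payoffs coincide.

For two modes we also find the constant (Theorem 5.1). Put $\varphi=f_1-f_2$ and let $\alpha>4$. Then $n^2\sup_g(v^i-v^{i,n})\to W$, where
$$rW-\mathcal LW=\Big(\frac98\Big)^{1/3}W^{2/3}\mu,\qquad \mu=\frac{|\sigma^\top\nabla\varphi|^{4/3}}{|\nabla\varphi|}\,\mathcal H^{k-1}\big|_{\{\varphi=0,\ \nabla\varphi\ne0\}}.\tag{1.5}$$

We work with bounded coefficients and with generators that do not depend on the gradient. The structural assumptions are:

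1. the costs are non-negative and $\mathcal Lg_{ij}\le0$;
2. the generators are non-decreasing in the unknowns;
3. for $\alpha>2$ only, $\mathcal L$ is uniformly elliptic and $f_i-f_j$ depends on $x$ alone.

If either of the first two is dropped, there is no uniform rate at all (Proposition 6.1).

The closest earlier estimates are the geometric bounds of Hanouzet and Joly [13], extended to weakly coupled systems by Reisinger and Zhang [14, Proposition 4.1]. They need a positive lower bound on the costs, and their ratio tends to one with that bound. The proof of [8, Theorem 3.1] appeals to a contraction property of the iteration, which would give a geometric rate without such a bound. Proposition 6.1(ii) shows that this rate can fail. In finite horizon, restricting the switches to $n$ fixed dates gives an error of order close to $n^{-1/2}$ for Lipschitz data and costs bounded below [5, 10].

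Several of our tools are borrowed. Moving switches to prescribed dates is standard in time discretization [10], although our dates are random. The local scale in Appendix A is of Fefferman–Phong type [9], and Lemma A.1 is in the spirit of the Glaeser inequalities of [11]. The auxiliary result of Appendix B is a version of Dixit's cube-root law of hysteresis [6], proved with a corrector as in the theory of small transaction costs [15]; see also [3]. Equations like (1.5) were studied by Brezis and Kamin [2].

Section 2 gives the assumptions. Section 3 relates the scheme to switching strategies. Sections 4 and 5 prove (1.4) and (1.5), and Section 6 treats optimality. The two appendices contain the auxiliary estimates.

## 2 Assumptions and problem formulation

We use the augmented filtration of the Brownian motion $B$. Put $P_tu(x)=\mathbb E[u(X_t)]$ and $Ru=\int_0^\infty e^{-rt}P_tu\,dt$. Discounted terms vanish at infinite times.

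For $\alpha>0$ and $N=\lceil\alpha\rceil-1$, let $\mathcal C^\alpha$ consist of the functions whose derivatives of orders $0,\dots,N$ are bounded, those of order $N$ being $(\alpha-N)$-Hölder. Thus $\mathcal C^1$ means bounded and Lipschitz, and $\mathcal C^4=C_b^{3,1}$. We write BUC for bounded and uniformly continuous.

**[H1]** $b$ and $\sigma$ are bounded and Lipschitz.

**[H2]** (i) Each $f_i$ is continuous, $f_i(\cdot,0)$ is bounded, and for some $\gamma\in[0,1)$,
$$|f_i(x,y)-f_i(x,y')|\le\gamma r\max_j|y_j-y_j'|.$$
(ii) Each $f_i$ is non-decreasing in every $y_j$.

**[H3]** $g_{ij}\ge0$ is twice continuously differentiable and $\mathcal Lg_{ij}\le0$.

**[H4]** $\sigma\sigma^\top$ is uniformly positive definite.

We assume [H1]–[H3] throughout, and [H4] only where stated. Constants $C$ never depend on $x$, $n$ or the costs. Monotonicity of $f_i$ in $y_i$ is no restriction, since one may replace $r$ by $r+\gamma r$ and $f_i$ by $f_i+\gamma ry_i$. We do not need the non-free loop condition, and zero costs are allowed.

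As in [8], the scheme starts from $v^{i,0}=\underline v$, the bounded solution of $\underline v=RF^0$ with $F^0=\min_jf_j(\cdot,\underline v,\dots,\underline v)$. The probabilistic form of (1.3) is
$$v^{i,n}(x)=\sup_\tau\mathbb E\Big[\int_0^\tau e^{-rt}F_i^n(X_t)\,dt+e^{-r\tau}\max_{j\ne i}(v^{j,n-1}-g_{ij})(X_\tau)\Big].\tag{2.1}$$
The right side is an order-preserving $\gamma$-contraction in the unknown $v^{i,n}\in C_b(\mathbb R^k)$. Hence the scheme is well defined. By induction it is non-decreasing in $n$ and bounded by $\max_i\|f_i(\cdot,0)\|_\infty/(r(1-\gamma))$. Set
$$v^i=\lim_nv^{i,n},\qquad F_i=f_i(\cdot,v),\qquad \mathcal E_n=\max_i\|v^i-v^{i,n}\|_\infty.$$
Once $\mathcal E_n\to0$ is known, $v$ is continuous, and it is a viscosity solution of (1.1) by stability.

Under [H4], $\mathcal L$ can be written in divergence form with bounded coefficients. By [1], $X$ then has a positive density $p_t(x,y)$. For each $T>1$ this density is uniformly continuous on $[1/T,T]\times\mathbb R^{2k}$, and it is at most $C_Tt^{-k/2}e^{-|x-y|^2/(C_Tt)}$ for $t\le T$.

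For a measure $\nu\ge0$ let $\|\nu\|_*=\sup_{x,\,0<s\le1}s^{1-k}\nu(B(x,s))$. Covering $\mathbb R^k$ by balls of radius $\sqrt t$ when $t\le1$, and using the semigroup property when $t>1$, we get
$$\int p_t(x,y)\,\nu(dy)\le C(t\wedge1)^{-1/2}\|\nu\|_*.\tag{2.2}$$
Consequently the potentials $R\nu$ with $\|\nu\|_*\le1$ are uniformly bounded and uniformly equicontinuous. By Fubini's theorem, a non-negative function whose integral is at most $1$ on every unit segment of a fixed direction has $\|\cdot\|_*\le C$.

## 3 The scheme and its relationship with switching strategies

A *strategy* $a$ from mode $\zeta_0=i$ is a finite sequence of stopping times $0\le\tau_1\le\dots\le\tau_q\le\infty$, with $\mathcal F_{\tau_l}$-measurable modes $\zeta_l\ne\zeta_{l-1}$. Its current mode $a_t$ is taken right-continuous. For a stopping time $\vartheta\le\infty$ put
$$J_\vartheta(a)=\mathbb E\Big[\int_0^\vartheta e^{-rt}F_{a_t}(X_t)\,dt-\sum_{\tau_l\le\vartheta}e^{-r\tau_l}g_{\zeta_{l-1}\zeta_l}(X_{\tau_l})+e^{-r\vartheta}v^{a_\vartheta}(X_\vartheta)\Big].$$

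**Lemma 3.1.** *(i) For each $\eta>0$ there is a strategy $a$ such that $v^i(x)-\eta\le J_\vartheta(a)$ for all $\vartheta$.*

*(ii) If $a$ switches at most $q$ times on $[0,\vartheta]$, then*
$$J_\vartheta(a)\le v^{i,n+q+1}(x)+\big(\gamma+(1-\gamma)\mathbb Ee^{-r\vartheta}\big)\mathcal E_n.$$

*Proof.* By the theory of optimal stopping, $e^{-rt}v^{i,n}(X_t)+\int_0^te^{-rs}F^n_i(X_s)\,ds$ is a supermartingale, and a martingale until the obstacle is reached.

(i) Take $n$ with $v^{i,n}(x)\ge v^i(x)-\eta$. Each time the obstacle is reached, switch to a maximizing mode and lower the index by one, until the index is zero. Concatenate the martingales, stop at $\vartheta$, and use $F_j^{n'}\le F_j$ and $v^{j,n'}\le v^j$, with $F_j^0=F^0$.

(ii) Start with index $n+q+1$ and follow $a$, lowering the index at each switch. Use the supermartingale property between switches and the obstacle inequality at switches. Every index $n'$ that occurs is at least $n+1$. Hence $F_j^{n'}\ge F_j-\gamma r\mathcal E_n$ and $v^{j,n'}\ge v^j-\mathcal E_n$, which gives the claim. ∎

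If $f$ does not depend on $y$, then $v^{i,1}=Rf_i$. The same argument shows that $v^{i,n+1}(x)$ is then the supremum of $J_\infty$ over strategies with at most $n$ switches.

Superharmonicity of the costs enters through the next lemma.

**Lemma 3.2.** *Let $a$ be a strategy and let $\vartheta_1\le\dots\le\vartheta_q$ be stopping times. There is a strategy $\tilde a$ from the same mode which switches only at these times, at most $m-1$ times at each, and agrees with $a$ at each finite $\vartheta_p$. Its expected discounted cost is at most that paid by $a$ on $[0,\vartheta_q]$.*

*Proof.* At $\vartheta_p$, take the path of modes followed by $a$ on $(\vartheta_{p-1},\vartheta_p]$, or on $[0,\vartheta_1]$ if $p=1$. Erase its loops and execute the remaining switches. Each switch of $a$ with $\tau_l\le\vartheta_q$ is then either omitted or postponed to the first $\vartheta_p\ge\tau_l$, which is a stopping time. By [H3], $e^{-rt}g_{ij}(X_t)$ is a non-negative supermartingale. Optional sampling concludes the proof. ∎

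**Lemma 3.3.** *The process $v^i(X)$ has a continuous version $Y^i$ with $dY^i=\beta^i\,dt+Z^i\,dB$, where $|\beta^i|\le C$ and $\mathbb E\int_0^1|Z^i|^2dt\le C$.*

*Proof.* Letting $n\to\infty$ in the supermartingale inequality gives $v^i\ge P_tv^i-Ct$. Conversely, apply Lemma 3.1(i) with $\vartheta=t$, and postpone all switches to time $t$ by Lemma 3.2. Since $v^j\ge v^{j'}-g_{jj'}$, we obtain $v^i\le P_tv^i+Ct$.

By the Markov property, $v^i(X_t)-Ct$ is a supermartingale and $v^i(X_t)+Ct$ is a submartingale, both with continuous mean. The claim follows from the Doob–Meyer decomposition, martingale representation and the boundedness of $v^i$. ∎

## 4 Rate of convergence of the scheme (1.3)

**Theorem 4.1.** *Suppose that either*

*(a) $0<\alpha\le2$ and $f_i\in\mathcal C^\alpha(\mathbb R^k\times[-M,M]^m)$ for all $i$ and $M$; or*

*(b) $2<\alpha\le4$, [H4] holds, and each $f_i-f_j$ is a function of $x$ alone and belongs to $\mathcal C^\alpha$.*

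*Then $\mathcal E_n\le Cn^{-\alpha/2}$ for all $n\ge1$ and all costs satisfying [H3].*

We shall imitate a nearly optimal strategy, catching up with it only when its mode is known to pay more than ours. The next lemma supplies this information and changes it rarely.

**Lemma 4.1.** *Assume (a) or (b). Let $h\in(0,1]$ and $\Phi=f_j(X,Y)-f_i(X,Y)$. There is a right-continuous adapted process $\xi$ with values in $\{-1,0,1\}$ such that $\xi_t\Phi_t>0$ whenever $\xi_t\neq0$, and*
$$\mathbb E\,\#\{\text{jumps of }\xi\text{ in }(0,1]\}\le \frac Ch,\qquad \mathbb E\int_0^1|\Phi_t|\mathbf 1_{\{\xi_t=0\}}\,dt\le Ch^{\alpha/2}.\tag{4.1}$$

*Proof.* We choose a continuous process $\Psi$ below. Let $\xi$ jump to $\pm1$ when $\Psi$ reaches $\pm2$, and return to $0$ when $|\Psi|$ falls to $1$. Initially $\xi_0=\operatorname{sgn}(\Psi_0)\mathbf 1_{\{|\Psi_0|\ge2\}}$. Write $\varphi=f_j-f_i$.

*Case (a).* Mollify $\varphi$ at scale $\sqrt h$ with an even kernel. On the range of $(X,Y)$ the result satisfies
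$$|\varphi_h-\varphi|\le C_0h^{\alpha/2},\qquad |D\varphi_h|+|D^2\varphi_h|\le Ch^{\alpha/2-1}.$$
Take $\Psi=\varphi_h(X,Y)/(2C_0h^{\alpha/2})$. The sign condition holds, and $|\Phi|\le5C_0h^{\alpha/2}$ when $\xi=0$. We have $|\Psi|\le C/h$. By Itô's formula and Lemma 3.3, the drift of $\Psi$ has expected total variation at most $C/h$ on $[0,1]$. Doob's upcrossing argument for $\pm\Psi$ and the interval $[1,2]$ bounds the number of jumps.

*Case (b).* Let $A$ be the function of Lemma A.2 with $\varepsilon=h^{1+\alpha/2}$, and take $\Psi=(\varphi/A)(X)$. Part (iii) of that lemma gives
$$\mathbb E\int_0^2\big(A\mathbf 1_{\{|\varphi|\le3A\}}\big)(X_t)\,dt\le Ch^{\alpha/2}.\tag{4.2}$$
This implies the second bound in (4.1).

At a jump time $\tau>0$ of $\xi$ we have $|\Psi_\tau|\in\{1,2\}$. Apply parts (i) and (ii) with $\eta=1/7$. Then $\Psi$ moves by at most $1/2$ on $[\tau,\tau']$. These intervals are therefore disjoint, and $|\varphi|\le3A$ on them. Each contributes at least $\varepsilon/C$ to (4.2) in conditional mean. The expected number of jumps is thus at most $Ch^{\alpha/2}/\varepsilon=C/h$. ∎

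*Proof of Theorem 4.1.* **Step 1: Imitation of a strategy.** Let $\xi^{ij}$ be given by Lemma 4.1 for $i<j$, and put $\xi^{ji}=-\xi^{ij}$ and $\xi^{ii}=0$. The family $(\xi^{ij})$ has on average at most $C_1/h$ jump times in $(0,1]$. Given an integer $K\ge2C_1$, take $h=2C_1/K$. Let $\vartheta$ be the minimum of $1$ and the $K$-th jump time. By Markov's inequality $\mathbb P(\vartheta<1)\le1/2$, so
$$\gamma+(1-\gamma)\mathbb Ee^{-r\vartheta}\le\bar\gamma:=\gamma+(1-\gamma)\frac{1+e^{-r}}2<1.$$

Take $a$ from Lemma 3.1(i). We define update times $\vartheta_1\le\vartheta_2\le\cdots$ recursively. Let $j$ be the mode of $a$ at the previous update, initially $j=i$. The next update is the first time $t$ from then on at which $\xi_t^{j\,a_t}=1$, capped at $\vartheta$.

On an interval where $(\xi^{ij})$ is constant, the relation $\xi^{jj'}=1$ has no cycles, because it implies $f_{j'}(X,Y)>f_j(X,Y)$. Such an interval contains at most $m-1$ updates, and $[0,\vartheta)$ consists of at most $K$ such intervals. Hence $\vartheta_{(m-1)K+1}=\vartheta$. Lemma 3.2 gives a strategy $\tilde a$ with at most $m^2K-1$ switches and $\tilde a_\vartheta=a_\vartheta$.

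For $t<\vartheta$ we have $\xi_t^{\tilde a_ta_t}\ne1$. So $a$ can earn more than $\tilde a$ only when $\xi_t^{\tilde a_ta_t}=0$. By (4.1) and Lemma 3.2,
$$v^i(x)-\eta\le J_\vartheta(a)\le J_\vartheta(\tilde a)+CK^{-\alpha/2}.$$

**Step 2: Recursion.** Lemma 3.1(ii) now gives $\mathcal E_{n+m^2K}\le\bar\gamma\mathcal E_n+CK^{-\alpha/2}$. Since $\mathcal E_n$ is bounded and non-increasing,
$$\mathcal E_{n+q}\le\bar\gamma\,\mathcal E_n+Cq^{-\alpha/2}\qquad(n\ge0,\ q\ge1).$$
Choose $c\in(0,1)$ with $\gamma':=\bar\gamma(1-c)^{-\alpha/2}<1$. For $n\ge1/c$ and $q=\lfloor cn\rfloor$,
$$n^{\alpha/2}\mathcal E_n\le\gamma'(n-q)^{\alpha/2}\mathcal E_{n-q}+C.$$
By induction, $n^{\alpha/2}\mathcal E_n$ is bounded. ∎

## 5 Exact asymptotics of the scheme (1.3) for two modes

In this section $m=2$, $j=3-i$, and $f$ does not depend on $y$. Put $\varphi=f_1-f_2$, $\rho_1=\varphi^-$ and $\rho_2=\varphi^+$. Define
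$$S_iu(x)=\inf_\tau\mathbb E\Big[\int_0^\tau e^{-rt}\rho_i(X_t)\,dt+e^{-r\tau}u(X_\tau)\Big],\qquad e_0^i=R\rho_i,\qquad e_n^i=S_ie_{n-1}^j.$$
Thus $e^i_n$ is the least value of $\mathbb E\int_0^\infty e^{-rt}\rho_{a_t}(X_t)\,dt$ with at most $n$ switches. Switching when $\varphi(X)$ reaches $\pm\eta$, with $\eta$ small, shows that $e_n^i\to0$. For zero costs we therefore have $v^i=R\max(f_1,f_2)$ and $v^i-v^{i,n+1}=e_n^i$. This turns out to be the worst case.

**Proposition 5.1.** *For all $n$ and $x$, $\sup_g(v^i-v^{i,n+1})(x)=e_n^i(x)$. The supremum may be taken over all costs satisfying [H3], or over positive constants only.*

*Proof.* Let $a$ and $\bar a$ be strategies from mode $i$, where $\bar a$ has at most $n$ switches. Apply Lemma 3.2 to $a$, updating whenever $a_t$ and $\bar a_t$ agree with each other and differ from the current mode. Each update requires a new switch of $\bar a$, so $\tilde a$ has at most $n$ switches.

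Whenever $\tilde a_t\ne a_t$ we have $\tilde a_t=\bar a_t$. Hence
$$J_\infty(a)-J_\infty(\tilde a)\le\mathbb E\int_0^\infty e^{-rt}\rho_{\bar a_t}(X_t)\,dt.$$
Optimizing over $a$ and $\bar a$ gives the upper bound. As constant costs decrease to zero, $v^i$ and $v^{i,n+1}$ increase to their zero-cost values. This gives equality. ∎

Let $\mu$ be the measure in (1.5), and put $\mathcal Tw=(9/8)^{1/3}R[w^{2/3}\mu]$. We read (1.5) as $W=\mathcal TW$.

**Theorem 5.1.** *Assume [H4] and $\varphi\in\mathcal C^\alpha$ with $\alpha>4$. If $\mu\ne0$, equation (1.5) has exactly one bounded positive solution $W$. If $\mu=0$, put $W=0$. In both cases*
$$\lim_{n\to\infty}n^2\sup_g\,(v^i-v^{i,n})=W\qquad\text{locally uniformly.}$$

For instance, let $X$ be a one-dimensional Brownian motion and let $\varphi$ vanish only at $0$. Then
$$W(x)=\tfrac98\,|\varphi'(0)|\,(2r)^{-3/2}e^{-\sqrt{2r}\,|x|}.$$

*Proof.* By Proposition 5.1 we must show that $n^2e_n^i\to W$. By (B.1), $\|\mu\|_*<\infty$. Hence $\mathcal T$ maps bounded non-negative functions to BUC functions.

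**Step 1: A problem with penalized switches.** Let $w\ge0$ be BUC, and put
$$U^i_\varepsilon(x)=\inf_a\mathbb E\Big[\int_0^\infty e^{-rt}\rho_{a_t}(X_t)\,dt+2\varepsilon\sum_le^{-r\tau_l}w(X_{\tau_l})\Big].\tag{5.1}$$
This is a decreasing limit of iterated stopping values, so
$$U_\varepsilon^i=S_i(U_\varepsilon^j+2\varepsilon w),\qquad U^i_\varepsilon\le S_iU^i_\varepsilon,\qquad U_\varepsilon^i\le U_\varepsilon^j+2\varepsilon w.\tag{5.2}$$
Set $u_n^i=U^i_{n^{-3}}$. We claim that, uniformly on $\mathbb R^k$,
$$n^2u_n^i\to\mathcal Tw,\qquad n^3(u^i_{n-1}-u^i_n)\to2\mathcal Tw.\tag{5.3}$$
The first limit is Proposition B.1. For the second, note that $U^i_\varepsilon$ is concave in $\varepsilon$. Fix $s>1$. For large $n$, its slope on $[n^{-3},(n-1)^{-3}]$ lies between its slopes on $[n^{-3},sn^{-3}]$ and $[n^{-3}/s,n^{-3}]$. These slopes are
$$n\,(\mathcal Tw+o(1))\,\frac{s^{\pm2/3}-1}{s^{\pm1}-1}.$$
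Let $s\downarrow1$ and use $(n-1)^{-3}-n^{-3}\sim3n^{-4}$.

**Step 2: If $w\ge\mathcal Tw+\eta$ with $\eta>0$, then $n^2e^i_n\le w+o(1)$ uniformly.** Put $\bar u^i_n=u^i_n+\eta/(2n^2)$. By (5.3), for $n\ge n_0$,
$$\bar u^j_{n-1}-\bar u_n^j=(2\mathcal Tw+\eta+o(1))n^{-3}\le2wn^{-3}.$$
Hence $S_i\bar u_{n-1}^j\le\bar u_n^i$ by (5.2). By Theorem 4.1, $e_n\to0$ uniformly, so $e_{n_1}\le\bar u_{n_0}$ for some $n_1$. Induction gives $e_{n_1+n}\le\bar u_{n_0+n}$ for all $n$, and the claim follows.

**Step 3: If $\mu\neq0$, $w$ has compact support and $w\le(\mathcal Tw-\eta)^+$, then $n^2e^i_n\ge w-o(1)$ uniformly.** Put
$$\underline u_n^i=\sup_{p\ge n}\Big(u_p^i-\frac\eta{2p^2}\Big).$$
By (5.2), $\underline u^i_n\le S_i\underline u^i_n$. We check that $\underline u_n^i\le\underline u_{n-1}^j$ for large $n$. Where $w=0$, this follows from $u_p^1=u_p^2$. Where $w>0$, (5.2) and (5.3) give
$$\Big(u^j_{p-1}-\frac{\eta}{2(p-1)^2}\Big)-\Big(u^i_p-\frac\eta{2p^2}\Big)\ge\frac{2\mathcal Tw-2w-\eta+o(1)}{p^3}\ge0.$$
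Thus $\underline u_n^i\le S_i\underline u_{n-1}^j$ for large $n$.

For large $n$ we also have $\underline u^i_n\le n^{-2}(\mathcal Tw-\eta/4)^+$. The function $(\mathcal Tw-\eta/4)^+$ has compact support, by the Gaussian bound. Since $\mu\ne0$, $\varphi$ takes both signs, so $e_0^i$ is positive and continuous. Hence $\underline u_{n_1}\le e_0$ for large $n_1$. Induction gives $\underline u_{n_1+n}\le e_n$, and the claim follows.

**Step 4: Existence.** Let $\eta\in(0,1]$. Iterate the monotone maps
$$w\mapsto\mathcal Tw+\eta,\qquad w\mapsto\big(\mathcal Tw-\eta(1+|x|)\big)^+$$
from a constant $K\ge\mathcal TK+1$. The iterates decrease to BUC fixed points $W^\eta\ge W_\eta$, which are the largest fixed points below $K$. Step 2 applies to $W^\eta$. If $\mu=0$, then $W^\eta=\eta$ and the proof is complete.

Otherwise Step 3 applies to $W_\eta$. As $\eta\downarrow0$, the functions $W^\eta$ and $W_\eta$ converge monotonically to fixed points of $\mathcal T$. The convergence is locally uniform by Dini's theorem.

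Take a continuous $w_0\ge0$ with compact support and $\int w_0\,d\mu>0$. Since $\mathcal T(sw_0)=s^{2/3}\mathcal Tw_0>0$, the function $sw_0$ lies below its image under the second map when $s$, and then $\eta$, are small. Hence $W_\eta\ge sw_0$, and both limits are positive. It remains to show that they coincide.

**Step 5: Uniqueness.** Let $L^0$ be the symmetric local time of $\varphi(X)$ at zero, and put
$$d\Lambda_t=\big(|\sigma^\top\nabla\varphi|^{-2/3}\mathbf 1_{\{\nabla\varphi\ne0\}}\big)(X_t)\,dL^0_t.$$
The occupation times formula and Lemma B.1 give $R[w\mu]=\mathbb E\int_0^\infty e^{-rt}w(X_t)\,d\Lambda_t$ for continuous $w$ compactly supported in $\{\nabla\varphi\neq0\}$. The identity extends to all bounded Borel $w$.

Let $W_1,W_2$ be bounded positive solutions. By the Markov property,
$$dW_l(X)=rW_l(X)\,dt-(9/8)^{1/3}W_l(X)^{2/3}\,d\Lambda+dM^l$$
with continuous local martingales $M^l$. Consider $D(y_1,y_2)=|y_1^{1/3}-y_2^{1/3}|^3$ on $(0,\infty)^2$. It is $C^2$ and homogeneous of degree one, and
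$$y_1^{2/3}\partial_1D+y_2^{2/3}\partial_2D=0.$$
It is convex, because $\partial_2D(1,s)=(1-s^{-1/3})|1-s^{-1/3}|$ is increasing. By Itô's formula, $e^{-rt}D(W_1,W_2)(X_t)$ is a bounded submartingale. It tends to zero, so $W_1=W_2$. ∎

## 6 Optimality of the rate and of the assumptions

**Proposition 6.1.** *The following hold already for $m=2$.*

*(i) The exponent in (1.4) cannot be increased for any $\alpha>0$, if $C$ is to be uniform on bounded sets of $\mathcal C^\alpha$.*

*(ii) There are smooth data satisfying [H1]–[H4], with strictly positive costs, such that for some $c>0$ and all large $n$,*
$$\mathcal E_n\ge cn^{-2},\qquad v^i(0)-v^{i,n}(0)\ge cn^{-2-4r}.$$

*(iii) If the costs are only positive, uniformly bounded and uniformly Lipschitz, convergence need not be uniform in the costs.*

*(iv) Without [H2](ii), convergence need not be uniform in the costs, even if they are constant.*

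*Proof.* (i) For $\alpha>4$ use Theorem 5.1. For $\alpha\le4$, let $X$ be a real Brownian motion and let $f_1=-f_2=\lambda^\alpha\sin(x/\lambda)$. These functions are bounded in $\mathcal C^\alpha$ for $\lambda\le1$. Since $|Rf_i|\le2\lambda^{\alpha+2}$, induction in (2.1) gives $v^{i,n}\le4n\lambda^{\alpha+2}$. For zero costs,
$$v^i\ge\lambda^\alpha R[\sin^2(\cdot/\lambda)]\ge\lambda^\alpha\Big(\frac1{2r}-\frac{\lambda^2}4\Big).$$
With $\lambda^2=1/(20rn)$ the error exceeds $\lambda^\alpha/(4r)$. At any given point this remains true for small positive constant costs.

(ii) Take $X_t=x+(B^1_t,B_t^2+t)$, $f_1=-f_2=\sin x_1$ and $g_{12}=g_{21}=g=(1+e^{x_2})^{-1}$. Then $\mathcal Lg=-g(1-g)(\frac12+g)<0$. Each switch costs at most $g(x)$ in expectation. Theorem 5.1 and periodicity in $x_1$ therefore give, for large $n$,
$$v^i-v^{i,n}\ge e^i_{n-1}-e^i_{2n}-2ng\ge cn^{-2}-2ne^{-x_2}.$$
This proves the first bound. Following an optimal strategy for $v^{i,n}(0)$ until time $T$ shows that
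$$v^i(0)-v^{i,n}(0)\ge e^{-rT}\,\mathbb E\min_j(v^j-v^{j,n})(X_T).$$
Take $T=4\log n$. The second coordinate of $X_T$ exceeds $T$ with probability $1/2$, which gives the second bound.

(iii) Let $X$ be a real Brownian motion, $f_1=-f_2=(r+\frac12)\sin x$, and $g_{12}=g_{21}=2(|\sin x|-\eta)^++\eta^2$. Since $Rf_1=\sin x$, induction gives $v^{i,n}\le Rf_i+2n\eta$. In particular $v^{i,n}(0)\le2n\eta$.

Now switch whenever $\sin X$ reaches $\pm\eta$. The expected discounted number of switches is $O(1/\eta)$, and each costs $\eta^2$. Hence $v^i(0)\ge R|f_1|(0)-C\eta$. For every $n$, the supremum of the error over $\eta$ is at least $R|f_1|(0)>0$.

(iv) Take $X$ constant, $f_1=1-\gamma ry_2$ with $\gamma\in(0,1)$, $f_2=0$, and $g_{12}=g_{21}=\eta$. Then $\underline v=0$ and $v^{1,1}=1/r$, so $\max_iv^{i,n}\ge1/r-n\eta$. For small $\eta$, the solution of (1.1) has $\max_iv^i=(1/r+\gamma\eta)/(1+\gamma)$. Let $\eta\to0$ with $n$ fixed. ∎

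## 7 Conclusion

Superharmonic costs can be postponed without loss. This replaces a lower bound on the costs and gives the scheme (1.3) a polynomial rate. The rate improves with the smoothness of the payoffs up to order four, where it reaches $n^{-2}$ and stops.

We have not treated generators that depend on the gradient. We also do not know whether the rates faster than $n^{-1}$ hold for smooth degenerate diffusions, or when the differences $f_i-f_j$ depend on $y$.

## Appendix A. Auxiliary results on near-zeros of smooth functions

**Lemma A.1.** *Let $s,\omega>0$ and $M\ge1$. Let $\|u\|_{\mathcal C^{1+s}(\mathbb R)}\le M$, and let $I$ be a closed unit interval. With $C=C(s,\omega,M)$:*

*(i) $\sum_{t\in I,\,u(t)=0}|u'(t)|^{1/s}\le C$.*

*(ii) Let $\varepsilon>0$, $0<\kappa_-\le\kappa_+$ and $\ell=(\varepsilon/|u'|)^\omega$. Let $E=\{t\in I:\kappa_-\le|u'|\le\kappa_+,\ |u|\le M\ell|u'|\}$. Then*
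$$\int_E\ell^{-2}\,dt\le C\varepsilon^{-\omega}\max\big(\kappa_-^{\omega-1/s},\kappa_+^{\omega-1/s}\big).$$

*Proof.* Let $N=\lceil s\rceil$. Where $u'(t)\ne0$, put
$$\Delta_t=\max_{1\le l\le N}\big(|u^{(l)}(t)|/M\big)^{1/(1+s-l)}\in(0,1],\qquad I_t=(t-c\Delta_t,t+c\Delta_t).$$
For small $c=c(s)$, Taylor's formula gives $|u^{(l)}-u^{(l)}(t)|\le\frac12M\Delta_t^{1+s-l}$ on $I_t$ for $1\le l\le N$. Hence $|u'|\le2M\Delta_t^s$ on $I_t$, and the derivative attaining the maximum does not vanish there. By Rolle's theorem, $I_t$ splits into at most $N$ intervals on which $u$ is strictly monotone.

Any compact subset of $I\cap\{u'\ne0\}$ is covered by finitely many $I_t$ centred in it, with no point in more than two of them. For such a cover, $\sum\Delta_t\le C$.

(i) Each $I_t$ contains at most $N$ zeros, and each of them contributes at most $C\Delta_t$. Apply the covering to any finite set of simple zeros.

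(ii) Consider an interval of monotonicity. On the part of $E$ where $\kappa/2<|u'|\le\kappa$, we have $|u|\le C\kappa(\varepsilon/\kappa)^\omega$. By a change of variables, this part has length at most $C(\varepsilon/\kappa)^\omega$. It therefore contributes at most $C(\kappa/\varepsilon)^\omega$ to the integral.

For $t\in E$ put $\kappa_t=\min(\kappa_+,2M\Delta_t^s)\in[\kappa_-,\kappa_+]$. Summing over $\kappa=\kappa_t,\kappa_t/2,\dots$ gives
$$\int_{E\cap I_t}\ell^{-2}\le C\varepsilon^{-\omega}\kappa_t^\omega\le C\varepsilon^{-\omega}\Delta_t\,\kappa_t^{\omega-1/s}.$$
Now sum over a cover of the compact set $E$. ∎

Let $\varphi\in\mathcal C^\alpha(\mathbb R^k)$ with $2<\alpha\le5$, and put $N=\lceil\alpha\rceil-1$. Fix a finite set $\mathcal D$ of unit vectors such that $|D^j\varphi|:=\max_{e\in\mathcal D}|\partial_e^j\varphi|$ is a norm on symmetric $j$-tensors for $j\le4$. For $\varepsilon\in(0,1]$ define
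$$\lambda=\varepsilon^{1/(\alpha+2)},\qquad \ell=\min\Big\{\lambda,\ \min_{1\le j\le N}\big(\varepsilon/|D^j\varphi|\big)^{1/(j+2)}\Big\},\qquad A=\varepsilon/\ell^2.$$

**Lemma A.2.** *The following hold with constants independent of $\varepsilon$ and $\kappa$.*

*(i) For each $\eta\in(0,\frac12]$ there is $c\in(0,1]$ such that $|y-x|\le c\ell(x)$ implies*
$$|A(y)-A(x)|\le\eta A(x),\qquad|\varphi(y)-\varphi(x)|\le\eta A(x).$$

*(ii) Let $\tau$ be a stopping time. Let $\tau'$ be the first exit from $B(X_\tau,c\ell(X_\tau))$ after $\tau$, capped at $\tau+\ell(X_\tau)^2$. Then $\mathbb E[\int_\tau^{\tau'}A(X_t)\,dt\mid\mathcal F_\tau]\ge\varepsilon/C_\eta$ on $\{\tau<\infty\}$.*

*(iii) Assume [H4], and let $M\ge1$, $\kappa>0$ and $\beta=\frac13-\frac1{\alpha-1}$. Then*
$$R\big[A\mathbf 1_{\{|\varphi|\le MA,\ |\nabla\varphi|\le\kappa\}}\big]\le C_M\big(\lambda^\alpha+\mathbf 1_{\{\alpha>4\}}\,\varepsilon^{2/3}\kappa^\beta\big).$$

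*Proof.* By definition, $|D^j\varphi|\le\varepsilon\ell^{-j-2}$ for $1\le j\le N$. Also $\ell^{\alpha-j}\le\varepsilon\ell^{-j-2}$ for every $j$.

(i) Taylor's formula gives
$$|D^j\varphi(y)-D^j\varphi(x)|\le Cc^{\alpha-N}\varepsilon\ell(x)^{-j-2},\qquad0\le j\le N.$$
The case $j=0$ controls $\varphi$. The other cases show that $\ell(x)/\ell(y)\to1$ uniformly as $c\to0$.

(ii) Since $b$ and $\sigma$ are bounded and $\ell\le1$, we have $\mathbb E[\tau'-\tau\mid\mathcal F_\tau]\ge c'\ell(X_\tau)^2$. Now use (i).

(iii) Where $\ell=\lambda$, we have $A=\lambda^\alpha$. At any other point of the set there are $j$ and $e\in\mathcal D$ with $\ell=(\varepsilon/|\partial_e^j\varphi|)^{1/(j+2)}$. At such a point,
$$|\partial_e^j\varphi|\ge\lambda^{\alpha-j},\qquad|\partial_e^{j-1}\varphi|\le M\ell\,|\partial_e^j\varphi|.$$
For each pair $(j,e)$, apply Lemma A.1(ii) on the lines of direction $e$. Take $u=\partial_e^{j-1}\varphi$, $s=\alpha-j$, $\omega=1/(j+2)$ and $\kappa_-=\lambda^{\alpha-j}$.

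If $\alpha\le2j+2$, then $\omega\le1/s$. The integral of $A$ over the corresponding part of a unit segment is then at most $C\varepsilon\lambda^{-2}=C\lambda^\alpha$. The only other case is $j=1$ with $\alpha>4$. There we take $\kappa_+=\kappa$ and obtain $C\varepsilon^{2/3}\kappa^\beta$. We conclude by (2.2). ∎

## Appendix B. Auxiliary results on small switching costs

We keep the assumptions of Theorem 5.1, and may suppose that $4<\alpha\le5$. Put $\Gamma=\{\varphi=0,\nabla\varphi\ne0\}$ and $z=|\sigma^\top\nabla\varphi|$.

Split $\Gamma$ according to the largest partial derivative of $\varphi$. The area formula and Lemma A.1(i), applied along the corresponding coordinate lines, give
$$\|\mathbf 1_{\{|\nabla\varphi|\le\kappa\}}\mu\|_*\le C\kappa^\beta,\qquad\text{and in particular}\quad\|\mu\|_*<\infty.\tag{B.1}$$

**Lemma B.1.** *Let $\chi,\theta\ge0$ be BUC, with $\inf\theta>0$ and $|\nabla\varphi|$ bounded away from zero on $\operatorname{supp}\chi$. As $s\downarrow0$, uniformly on $\mathbb R^k$,*
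$$R\mathbf 1_{\operatorname{supp}\chi\cap\{|\varphi|<s\theta\}}=O(s),\qquad s^{-2}R\big[\chi|\varphi|\mathbf 1_{\{|\varphi|<s\theta\}}\big]\to R\big[\chi\theta^2|\nabla\varphi|^{-1}\mathcal H^{k-1}|_\Gamma\big].$$

*Proof.* By a finite partition of unity, we may assume that one partial derivative $|\partial_l\varphi|$ is bounded below on $\operatorname{supp}\chi$. Work on lines in that direction.

For small $s$, each point of $\operatorname{supp}\chi\cap\{|\varphi|<s\theta\}$ is within $O(s)$ of a zero at which $|\partial_l\varphi|$ is bounded below. These zeros are uniformly separated, because $D^2\varphi$ is bounded. The first claim now follows from (2.2).

Linearize $\varphi$ at such a zero. The integral of $s^{-2}\chi|\varphi|\mathbf 1_{\{|\varphi|<s\theta\}}$ near it equals $\chi\theta^2/|\partial_l\varphi|+o(1)$, uniformly. Integrate against $p_t(x,\cdot)$ for $t\in[1/T,T]$, using uniform continuity, the Gaussian bound and the area formula. By (2.2), the remaining times contribute $O(T^{-1/2}+e^{-rT})$. ∎

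**Proposition B.1.** *Let $w\ge0$ be BUC, and let $U_\varepsilon^i$ be given by (5.1). Then $\varepsilon^{-2/3}U^i_\varepsilon\to\mathcal Tw$ uniformly as $\varepsilon\downarrow0$.*

*Proof.* **Step 1: A corrector.** Fix small $\kappa,\eta>0$. Choose $\chi\in C_b^2$ with values in $[0,1]$, equal to $1$ on $\{|\nabla\varphi|\wedge w\ge\kappa\}$ and to $0$ on $\{|\nabla\varphi|\wedge w\le\kappa/2\}$. By mollification, choose $\tilde w,\theta\in C^2_b$, bounded away from zero, such that
$$|\tilde w/w-1|\le\eta,\qquad|3\tilde wz^2/\theta^3-1|\le\eta\qquad\text{on }\operatorname{supp}\chi.$$
Put $\delta=\varepsilon^{1/3}\theta$. Let $H(y)=(3y-y^3)/2$ on $[-1,1]$ and $H(y)=\operatorname{sgn}y$ elsewhere. Then $H\in C^{1,1}$. Define $\psi_2=-\psi_1=\varepsilon\chi\tilde w\,H(\varphi/\delta)$.

On $\{|\varphi|<\delta\}$ we have $\nabla(\varphi/\delta)=\nabla\varphi/\delta+O(1)$. Therefore
$$(\mathcal L-r)\psi_1=\chi\,\frac{3\tilde wz^2}{\theta^3}\,\frac\varphi2\,\mathbf 1_{\{|\varphi|<\delta\}}+O(\varepsilon^{2/3})\mathbf 1_{\operatorname{supp}\chi\cap\{|\varphi|<\delta\}}+O(\varepsilon).$$
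By Lemma B.1, the potential of the last two terms is $O(\varepsilon)$. Note that $\rho_1+\varphi/2=\rho_2-\varphi/2=|\varphi|/2$. The Itô–Tanaka formula for $e^{-rt}\psi_{a_t}(X_t)$ gives, for any strategy $a$,
$$\begin{aligned}&\mathbb E\Big[\int_0^\infty e^{-rt}(\chi\rho_{a_t})(X_t)\,dt+\sum_le^{-r\tau_l}(\psi_{\zeta_{l-1}}-\psi_{\zeta_l})(X_{\tau_l})\Big]\\&\quad=\frac{1+\eta'}2R\big[\chi|\varphi|\mathbf 1_{\{|\varphi|<\delta\}}\big]+\mathbb E\int_0^\infty e^{-rt}\big(\chi\rho_{a_t}\mathbf 1_{\{|\varphi|\ge\delta\}}\big)(X_t)\,dt+O(\varepsilon),\end{aligned}\tag{B.2}$$
where $|\eta'|\le\eta$ and $O(\varepsilon)$ is uniform in $x$ and $a$. Since $3^{2/3}/2=(9/8)^{1/3}$, Lemma B.1 and (B.1) show that the first term on the right is
$$\varepsilon^{2/3}\big(\mathcal Tw+O(\eta+\kappa^\beta+\kappa^{2/3})+o(1)\big).\tag{B.3}$$
The constant in this last $O(\cdot)$ does not depend on $\eta$ or $\kappa$.

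**Step 2: Lower bound.** We have $|\psi_1-\psi_2|\le2\varepsilon(1+\eta)w$. Hence the left side of (B.2) is at most $1+\eta$ times the expectation in (5.1). The integral on the right is non-negative. Let $\varepsilon\to0$, and then $\eta,\kappa\to0$.

**Step 3: Upper bound.** The value $U_\varepsilon^i$ is monotone in $w$, and $\mathcal T$ is continuous for the uniform norm. We may therefore assume that $\inf w>0$, and take $\kappa<\inf w$.

For small $\varepsilon$, we have $A=\varepsilon^{1/3}|D\varphi|^{2/3}$ on $\operatorname{supp}\chi$. Hence $A/M\le\delta\le MA$ there, with $M\ge1$ independent of $\kappa$ and $\eta$. Put $\hat\delta=(\delta\wedge MA)\vee(A/M)$, which equals $\delta$ on $\operatorname{supp}\chi$.

Switch to mode 1 when $\varphi\ge\hat\delta$, and to mode 2 when $\varphi\le-\hat\delta$. The switching times tend to infinity. By truncation, this rule may be used in both (5.1) and (B.2). Under it the last integral in (B.2) vanishes, and $\psi_{\zeta_{l-1}}-\psi_{\zeta_l}=2\varepsilon\chi\tilde w$ at each switch. So the part of its cost weighted by $\chi$ has the form (B.3).

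It remains to bound the part weighted by $1-\chi$, which is incurred only where $|\nabla\varphi|<\kappa$. The running cost is at most $MA\mathbf 1_{\{|\varphi|\le MA\}}$. At a switching time $\tau>0$ in this region, apply Lemma A.2(i) and (ii) with tolerance $1/(4M)$. On $[\tau,\tau']$ the function $\varphi$ keeps its sign, so these intervals are disjoint. On them $|\varphi|\le2MA$, and $|\nabla\varphi|\le2\kappa$ when $\varepsilon$ is small. By Lemma A.2(iii), the remaining cost is at most
$$C\varepsilon+CR\big[A\mathbf 1_{\{|\varphi|\le2MA,\ |\nabla\varphi|\le2\kappa\}}\big]\le C\varepsilon^{\alpha/(\alpha+2)}+C\varepsilon^{2/3}\kappa^\beta.$$
Since $\alpha>4$, we have $\alpha/(\alpha+2)>2/3$ and $\beta>0$. Let $\varepsilon\to0$, and then $\eta,\kappa\to0$. ∎
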